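# The Round Complexity of Assisted Classification With Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel assisted learning (PAL) solves a classification task by running least squares on the labels and calibrating the result. We determine how much any other protocol can gain. Two entities each hold $p$ independent standard Gaussian features of the same $n\ge 8p$ objects, and the labels follow a linear threshold rule. The budget per message lies between $4n\log_2 n$ and $p^{2-\gamma}$ bits, where $\gamma\in(0,1)$ is fixed and $p$ is large. For noiseless labels, the minimax error of a linear classifier trained with $k$ alternating messages has order $(p/n)^{1-2^{-k}}$, uniformly in $k$. Hence $\log_2\log_2(n/p)+O(1)$ messages are necessary and sufficient for the oracle rate $p/n$, whereas the limit of PAL has error at least of order $\sqrt{p/n}$. Logistic noise of standard deviation $s\le1$ adds $\sqrt{sp/n}$ to the minimax rate. The lower bound allows arbitrary message contents, unlimited local computation, and public labels.**

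***Index Terms*—Assisted learning, classification, communication complexity, minimax rate, vertically partitioned data.**

## I. INTRODUCTION

Organizations that record different features of one population can improve their models by exchanging a few statistics per object. In Assisted Learning [2] and in the Parallel Assisted Learning (PAL) of Wang et al. [1], these statistics are fitted residuals. The aim is to match an oracle that sees the pooled data, and to do so in few rounds, because every exchange between organizations is costly.

For classification, PAL treats the labels as numbers, converges to the pooled least squares fit, and then calibrates one scalar. Proposition 1 of [1] shows that this recovers the right direction as the sample size grows. It gives no rate, and the rate can be far from that of the best classifier trained on the pooled data. This leads to our question. *How accurate can an assisted classifier be after a given number of messages?*

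We answer it, up to constant factors, for two entities with independent Gaussian features and messages of subquadratic size in the dimension. Such features are the easiest case for regression, where one message already gives the oracle rate. Classification can need an unbounded number of messages. With noiseless labels, each further message can replace the ratio between the error and the oracle error by its square root, and no protocol does better.

Two settings show why the noise level matters. We return to them in Section III.

*Example 1:* A lender and a payment processor hold many attributes of the same customers. The label is an eligibility decision made by a fixed linear rule. Most of the information about the rule comes from customers near its boundary, and neither entity can identify them alone.

*Example 2:* Two laboratories run different assays on one cohort. The label is a diagnosis that stays uncertain even when both assays are known. Locating the patients near the boundary then has little value.

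### A. Contributions

Let each entity hold $p$ independent standard Gaussian features of $n$ objects, let $p$ be large, and write $\delta=p/n$.

- **A lower bound for all protocols.** Suppose $p\le n\le p^{2-\gamma}$ and each message has at most $p^{2-\gamma}$ bits. Every linear classifier trained with $k$ alternating messages has worst-case error at least $c\delta^{1-2^{-k}}$ (Theorem 2). The constant depends only on $\gamma$, so $n/p$ and $k$ may both grow. This is our main result.
- **A matching protocol.** For $8p\le n\le p^2$ and a known noise level $s\le1$, a protocol with $k$ messages and $O(n\log n)$ bits in total has error $O(\delta^{1-2^{-k}}+\sqrt{\delta s})$ (Theorem 1). This is the minimax rate for noiseless and logistic labels when the budget meets both results (Theorem 3).
- **The position of PAL.** For $n\ge8p$, the limit of PAL has error at least $c\sqrt\delta$ (Proposition 1). With noiseless labels, two messages therefore give a better rate than PAL run to convergence.

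### B. Related Work

Consistency of least squares under a misspecified link is classical [4], and error bounds of order $\sqrt\delta$ are known for Gaussian designs [5]. On pooled data, Long [6] proved the lower bound of order $\delta$ for halfspaces. Hsu and Mazumdar [7] determined the dependence on logistic noise up to logarithmic factors. Gradient Assisted Learning [3] extends residual exchange to general losses.

The exponents $1-2^{-k}$ have appeared before as an upper bound. Matsumoto and Mazumdar [8] obtained them for the iterates of binary iterative hard thresholding on pooled data. Our protocol is a feature-split relative of that method, and its local step uses the margin-based localization of [9]. The main novelty here is that no protocol within the budget improves these exponents.

The closest lower bounds are those of Celentano, Montanari, and Wu [10], [11]. They show that approximate message passing is optimal among first-order methods when $n/p$ has a finite limit and the number of iterations is fixed. Those methods access the data only through matrix-vector products. We allow arbitrary local computation, polynomially large $n/p$, and a growing number of messages.

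Other lower bounds address different questions. They concern restricted update rules for feature-split optimization [12], data split by objects [13], [14], total bits in feature-split sparse regression [15], differentially private linear regression [16], and a specific sequential classification scheme [17]. We know of no earlier result that gives the minimax classification rate as a function of the number of messages for feature-split data.

Our proof borrows three ideas. It reveals one hidden layer per message, as in pointer chasing [18]. It conditions on a few statistics to flatten a posterior covariance, as in pinning arguments [19], [20]. It spreads the information in a message over posterior replicas, a device also used for memory-bounded Gaussian regression in [21].

Section II states the model and the results, Section III draws consequences, and Section IV concludes. The proofs are in the appendices.

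## II. GENERAL DESCRIPTION OF ASSISTED CLASSIFICATION

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard Gaussian law on $\mathbb R^n$ is $\mathcal N_n$, and $\phi,\Phi$ are the density and distribution function of $\mathcal N_1$. The conditional law of $U$ given $V$ is $\mathcal L(U\mid V)$. Entropy, mutual information, and Kullback–Leibler divergence are $H$, $I$, and $D$, in nats. For an event $S$, we put $\mathbb E_S[U]=\mathbb E[1_SU]$. Similarly, $I_S$ is a conditional mutual information whose outer expectation is restricted to $S$, where $S$ is determined by the conditioning variables. Positive constants $c,C$ may change from line to line.

### B. Problem Formulation

Entities A and B hold collated matrices $X_a,X_b\in\mathbb R^{n\times p}$. Let $x_i$ be row $i$ of $[X_a,X_b]$. Entity A also holds the labels.

*Assumption 1:* The $x_i$ are i.i.d. $\mathcal N_{2p}$, and
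$$y_i=\operatorname{sgn}(x_i^{\mathsf T}\theta+\varepsilon_i),$$
where the $\varepsilon_i$ are i.i.d. and independent of the features. The parameter $\theta=(\theta_a,\theta_b)$ lies in $\Theta=\{1/2\le|\theta_a|,|\theta_b|\le2\}$.

This is a special case of the model in [1, Proposition 1].

In a *$(k,b)$-protocol*, the entities alternately send $k$ messages of at most $b$ bits each. A message may be any randomized function of the sender's data and the earlier messages. At the end, each entity $i\in\{a,b\}$ computes a local model $\hat\theta_i\in\mathbb R^p$ from its data and the messages. A future object is classified by the sign of a weighted sum of the two local scores. Thus the classifier has coefficient vector $\hat\theta=(c_a\hat\theta_a,c_b\hat\theta_b)$, where one of the entities chooses the weights.

The error is the probability of disagreeing with the true rule on a fresh object,
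$$\operatorname{err}(\hat\theta)=\mathbb P_x\{\operatorname{sgn}(x^{\mathsf T}\hat\theta)\ne\operatorname{sgn}(x^{\mathsf T}\theta)\}=\angle(\hat\theta,\theta)/\pi,$$
with $\operatorname{err}(0)=1/2$. For a given noise law, the minimax risk is
$$\mathcal R_k(b)=\inf_{(k,b)\text{-protocols}}\ \sup_{\theta\in\Theta}\ \mathbb E\operatorname{err}(\hat\theta).$$

### C. A Score-Passing Protocol

Suppose $\mathbb E\varepsilon_i^2\le s^2$ for a known $s\le1$. The protocol uses a local routine $\mathrm{Fit}$, given in Appendix A, that estimates the unit normal of a halfspace from samples and a bound on their noise. If $k>\lceil\log_2\log_2(1/\delta)\rceil$, we first reduce $k$ to that value. For a large absolute constant $K_0$, put
$$h_j=\delta^{1-2^{-j}}+\sqrt{\delta s},\qquad \rho_j=K_04^{k+1-j}h_j .$$

---

**Algorithm 1: Assisted Classification by Score Passing**

*Input:* Disjoint batches of objects $I_1,\dots,I_{k+1}$ with $|I_j|=\lfloor n2^{j-k-2}\rfloor$, and a partition of $\mathbb R$ into $n^3$ intervals of equal Gaussian mass.

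*Stage I: Training*

1. A runs $\mathrm{Fit}$ on its features in $I_1$ with noise bound $5$ and obtains a unit vector $w_1$. It will attach the labels to its first message.
2. For $j=1,\dots,k$:
   - The holder of $w_j$ scores each object in $I_{j+1}$ with $w_j$ and sends the index of the interval that contains the score.
   - The receiver draws a surrogate score from $\mathcal N_1$ conditioned on that interval.
   - The receiver runs $\mathrm{Fit}$ on the surrogate and its own $p$ features, with noise bound $4\rho_j+2s$. It obtains $(c_{j+1},w'_{j+1})\in\mathbb R\times\mathbb R^p$ and normalizes $w'_{j+1}$ to a unit vector $w_{j+1}$.

*Stage II: Prediction*

3. Multiply the last sender's score under $w_k$ by $c_{k+1}$, add the last receiver's score under $w'_{k+1}$, and output the sign.

---

*Intuitive explanation:* A received score with error $r$ acts as label noise of size $r$. About $nr$ objects lie within distance $r$ of the boundary, and each locates it to within $r$. The receiver thus has information of order $n/r$ in each of $p$ directions, so its error is about $\sqrt{\delta r}$. Iterating from $r=1$ gives $\delta^{1/2},\delta^{3/4},\delta^{7/8},\dots$

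*Remark 1 (Privacy and reciprocity):* Algorithm 1 discloses the labels to B and does not blend two tasks as PAL does. Its role is to show that the lower bound is attained. The lower bound also covers protocols that hide labels or blend tasks, for instance when B's own labels are generated from $X_b$ and independent noise. It covers residual exchange whenever each rounded residual vector fits in the budget.

### D. Theoretical Analysis

*Theorem 1:* There are absolute constants $C,p_0$ such that the following holds under Assumption 1. Let $p\ge p_0$, $8p\le n\le p^2$, $k\ge1$, and $\mathbb E\varepsilon_i^2\le s^2\le1$. Algorithm 1 sends at most $k$ messages and at most $4n\log_2n$ bits in total, and
$$\sup_{\theta\in\Theta}\mathbb E\operatorname{err}(\hat\theta)\le C\big(\delta^{1-2^{-k}}+\sqrt{\delta s}\big).$$

*Theorem 2:* For each $\gamma\in(0,1)$ there are $c>0$ and $p_0$ such that the following holds under Assumption 1. Let $p\ge p_0$, $p\le n\le p^{2-\gamma}$, and $b\le p^{2-\gamma}$. For every $k\ge1$ and every noise law,
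$$\mathcal R_k(b)\ge c\,\delta^{1-2^{-k}}.$$
The bound remains true if both entities are given all $y_i$ and $\varepsilon_i$, and if the weights $c_a,c_b$ are chosen with knowledge of $\theta$.

One message can be much longer than an accurate description of $\theta$, so counting bits does not prove Theorem 2. Instead, we show that the sender's vector of true scores remains close to a public center plus independent Gaussian noise, whatever message is sent. That noise limits what the receiver learns about its own coefficients.

*Theorem 3:* Under Assumption 1, fix $\gamma\in(0,1)$ and let $p\ge p_0(\gamma)$, $n\ge8p$, and $4n\log_2n\le b\le p^{2-\gamma}$. Let the noise be centered logistic with standard deviation $s\in[0,1]$, where $s=0$ means no noise. Then for all $k\ge1$,
$$\mathcal R_k(b)\asymp\delta^{1-2^{-k}}+\sqrt{\delta s},$$
with constants that depend only on $\gamma$. The minimax risk on pooled data has order $\delta+\sqrt{\delta s}$.

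### E. Classification by Least Squares

With linear local models and quadratic loss, the decoded PAL predictor converges to the pooled least squares fit of the labels coded as $0$ and $1$. This follows from [1, Theorem 1] and the linearity of decoding. Calibration multiplies that fit by a scalar. We record its error for comparison.

*Proposition 1:* Under Assumption 1, let $n\ge8p$ and let $p$ be sufficiently large. For every $\theta\in\Theta$ and every noise law, any data-dependent multiple of this least squares fit has expected error at least $c\sqrt\delta$, where $c$ is an absolute constant.

## III. CONSEQUENCES

### A. Messages Needed for the Oracle Rate

*Corollary 1:* In the setting of Theorem 3, fix a sufficiently large constant $M$. The least $k\ge1$ with $\mathcal R_k(b)\le M(\delta+\sqrt{\delta s})$ is
$$\log_2\frac{\log(1/\delta)}{\log(2+s/\delta)}+O(1),$$
where the $O(1)$ term is bounded in terms of $M$ and $\gamma$.

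In the Gaussian version of Example 1 we have $s=0$, and the count is $\log_2\log_2(n/p)+O(1)$. In Example 2, $s$ is a constant. Then one message attains the oracle order $\sqrt\delta$, and more messages improve only the constant.

### B. Influence of the Task and the Budget

*Remark 2 (Regression):* Suppose A observes $y_i=x_i^{\mathsf T}\theta+\varepsilon_i$ with standard Gaussian noise. Once A has sent the rounded responses, the local estimates $X_a^{\mathsf T}y/n$ and $X_b^{\mathsf T}y/n$ have error $O(\sqrt\delta)$, the oracle order for that problem. The need for many messages in Corollary 1 therefore arises without any correlation between the entities' features.

*Remark 3 (The budget exponent is sharp):* Theorem 2 fails for $b=p^{2+\gamma}$. Take $n=\lceil p^{1+\gamma/2}\rceil$ and $s=0$. Entity A sends the labels and every entry of $X_a$, quantized into $n^4$ intervals as in Algorithm 1. Entity B draws surrogates, runs $\mathrm{Fit}$ in dimension $2p$, and returns A's rounded coefficients. The coupling in Appendix A, applied one coordinate at a time, shows that these two messages give error $O(\delta)$.

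## IV. CONCLUSION

For two entities with independent Gaussian features and subquadratic messages, we found the minimax classification rate for every number of messages. With noiseless labels, the exponent $1/2$ that limits calibrated least squares can be raised to $1-2^{-k}$, and no further. The constants were not optimized. It remains open whether this rate can be attained while hiding the labels, and how it changes when the two feature blocks are strongly correlated.

## APPENDIX A
## PROOF OF THEOREM 1

*Lemma 1:* Consider $N$ independent samples of $x\sim\mathcal N_q$ and $y=\operatorname{sgn}(\vartheta^{\mathsf T}x+\eta)$. Here $|\vartheta|=1$, $\eta$ is independent of $x$, and $\mathbb E\eta^2\le\min\{s^2,20\}$. There is a routine $\mathrm{Fit}$ that, given $s$, returns a unit vector within distance $\rho=C_1(\sqrt{qs/N}+q/N)$ of $\vartheta$ with probability at least $1-Ne^{-q}$. The constant $C_1$ is absolute.

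*Proof:* Let $x'$ be centered Gaussian with covariance at most $I$, and let $G$ be an event independent of $x'$. For unit $a$, the $l$th absolute moment of $y1_Ga^{\mathsf T}x'$ is at most $\mathbb P(G)$ times that of $\mathcal N_1$. By Bernstein's inequality and a $1/2$-net, an average of $N'$ copies of $y1_Gx'$ is within
$$C\big(\sqrt{\mathbb P(G)q/N'}+q/N'\big)\tag{1}$$
of its mean, with probability at least $1-e^{-q}$.

We may assume $\rho<2$. Start from the normalized average of $yx$ over half of the samples. We have $\mathbb E[yx]=2\mathbb E[\phi(\eta)]\vartheta$, and $\mathbb E\phi(\eta)\ge\phi(\sqrt{20})$ by Jensen's inequality. By (1), the error is at most $C(\sqrt{q/N}+q/N)$. This suffices if $s\ge1$. For large $C_1$ the error is also at most $1/4$, so it remains to treat $s<1$ and $\rho<1/4$.

Suppose a unit vector $w$ satisfies $|w-\vartheta|\le r\le1/4$. Let $\perp$ denote the component orthogonal to $w$, and write $\vartheta=\alpha w+\vartheta^\perp$ and $\beta=|\vartheta^\perp|$. Then $\beta\le r$ and $\alpha\ge31/32$. Let $\bar\zeta$ be the average of
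$$\zeta=\sqrt{\pi/2}\;y\,1\{|w^{\mathsf T}x|\le10(s+r)\}\,x^\perp$$
over $\lceil C_2q(s+r)/r^2\rceil$ fresh samples.

If $\beta=0$, then $\mathbb E\zeta=0$. Otherwise, given $w^{\mathsf T}x=g$ and $\eta$, the mean of $yx^\perp$ is $2\phi((\alpha g+\eta)/\beta)\vartheta^\perp/\beta$. Since $\phi(g)\phi((\alpha g+\eta)/\beta)=\phi(\eta)\phi((g+\alpha\eta)/\beta)$, we obtain $\mathbb E\zeta=\chi\vartheta^\perp$ with
$$\chi=\mathbb E\big[e^{-\eta^2/2}1\{|\beta g'-\alpha\eta|\le10(s+r)\}\big]\in[e^{-1/2}-0.01,\,1].$$
Here $g'\sim\mathcal N_1$ is independent of $\eta$, and we used Jensen's and Chebyshev's inequalities.

For large $C_2$, (1) gives $|\bar\zeta-\mathbb E\zeta|\le r/20$. Hence
$$|w+\bar\zeta-\vartheta/\alpha|\le0.44r+r/20\le r/2.$$
Both $w+\bar\zeta$ and $\vartheta/\alpha$ have norm at least one, so normalizing them does not increase their distance. The step therefore halves the error bound.

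Apply this step for $r=1/4,1/8,\dots$ while $r>\rho$. It uses at most $CC_2q(s/\rho^2+1/\rho)$ samples in total, which fit in the unused half when $C_1$ is large. A union bound completes the proof. ∎

*Proof of Theorem 1:* Reducing $k$ as in Section II-C changes $\delta^{1-2^{-k}}$ by a factor of at most two. The protocol sends at most $n+n\lceil3\log_2n\rceil\le4n\log_2n$ bits.

We show by induction that $w_j$ is within $\rho_j$ of its holder's normalized parameter, unless one of the failures listed below occurs. For $j=1$, apply Lemma 1 with $\eta=(\theta_b^{\mathsf T}x_b+\varepsilon)/|\theta_a|$, whose second moment is at most $20$.

Suppose A holds $w_j$; the other case is symmetric. Condition on the earlier batches and write $\theta_a=\alpha w_j+\theta_a^\perp$, so $|\theta_a^\perp|\le\min\{2\rho_j,2\}$. With features $(w_j^{\mathsf T}x_a,x_b)$, batch $I_{j+1}$ follows Lemma 1 with
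$$\vartheta=\frac{(\alpha,\theta_b)}{|(\alpha,\theta_b)|},\qquad\eta=\frac{x_a^{\mathsf T}\theta_a^\perp+\varepsilon}{|(\alpha,\theta_b)|},\qquad\mathbb E\eta^2\le\min\{(4\rho_j+2s)^2,20\}.$$

The surrogate score is also standard Gaussian and independent of $(x_b,\eta)$. Substituting it for the score changes the label only if the score's interval contains the decision threshold. That threshold is independent of the score, so this has probability at most $2n^{-3}$ per object. Outside these events, $\mathrm{Fit}$ receives the same input as it would under the exact model of Lemma 1.

The B-block of $\vartheta$ has norm at least $1/6$. Also, $(p+1)/|I_{j+1}|\le C2^{k-j}\delta$ and $\sqrt{\delta h_j}\le2h_{j+1}$. So the errors of both the fit and $w_{j+1}$ are at most
$$C\Big(\sqrt{2^{k-j}\delta(\rho_j+s)}+2^{k-j}\delta\Big)\le C\sqrt{K_0}\,4^{k-j}h_{j+1}\le\rho_{j+1}$$
when $K_0$ is large.

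At $j=k$, the final classifier makes an angle of at most $C\rho_{k+1}$ with $(\alpha w_k,\theta_b)$. That vector makes an angle of at most $C\rho_k$ with $\theta$. The error is therefore at most $Ch_k$. The total probability of a failed fit or a changed label is at most $ne^{-p}+2n^{-2}\le\delta$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Draw $\theta_a,\theta_b$ independently from $N(0,I_p/p)$. Fix the protocol's random coins, and give both entities $W_0=(y,\varepsilon)$. We prove that the sender $i\in\{a,b\}$ of message $k$ satisfies
$$\mathbb P\big\{\operatorname{dist}(\theta_i,\mathbb R\hat\theta_i)\ge c\delta^{1-2^{-k}}\big\}\ge1/2.\tag{2}$$
This implies the theorem. Indeed, $\mathbb P(\theta\notin\Theta)\le1/4$ for large $p$, and for any weights we have $\operatorname{err}(\hat\theta)\ge\operatorname{dist}(\theta_i,\mathbb R\hat\theta_i)/(\pi|\theta|)$.

### A. Standard Tools

We use the variational inequality $\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Qe^F$. Taking $F=\log(dQ/dQ')$ gives
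$$D(P\|Q')\le2D(P\|Q)+D_2(Q\|Q'),\qquad D_2(Q\|Q')=\log\mathbb E_Q\frac{dQ}{dQ'}.\tag{3}$$
We also use $\mathbb E\|[X_a,X_b]\|^2\le Cn$ and three published results.

- *Gaussian Hölder inequality* [22, Theorem 1]. Let $Y_1,\dots,Y_N$ be jointly Gaussian, each with law $\mathcal N_n$, and with joint covariance at most $\Lambda I$. Then $\mathbb E\prod_lf_l(Y_l)^{1/\Lambda}\le\prod_l(\mathbb Ef_l(Y_l))^{1/\Lambda}$ for all $f_l\ge0$.
- *Matrix Chernoff bound* [23]. Let $q_l\in\mathbb R^p$ be independent, with $|q_l|\le1$ and $\|\sum_l\mathbb Eq_lq_l^{\mathsf T}\|\le m$. Then $\mathbb P\{\|\sum_lq_lq_l^{\mathsf T}\|\ge t\}\le p(em/t)^t$ for $t\ge em$.
- *Sudakov–Fernique inequality* [24, Theorem 2.2.3]. Suppose two separable, almost surely bounded Gaussian processes have equal means, and every increment of the first has variance at most that of the second. Then the expected supremum of the first is at most that of the second.

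### B. Three Lemmas

For a random $\vartheta\in\mathbb R^p$ and side information $V$, take an independent $\xi\sim N(0,I_p/p)$ and define
$$J_t(V)=\mathbb E\big[D\big(\mathcal L(\xi\mid\vartheta+t\xi,V)\,\|\,\mathcal L(\xi)\big)\,\big|\,V\big].$$
This measures what $V$ reveals about $\vartheta$ below scale $t$. When $V$ is an entity's view, $\vartheta$ will be that entity's own parameter.

*Lemma 2:* Let $S$ be determined by $V$.

(a) $J_t(V)$ is nonnegative and nondecreasing in $t$.

(b) For further information $Z$,
$$\mathbb E_SJ_t(V,Z)=\mathbb E_SJ_t(V)+I_S(\vartheta;Z\mid\vartheta+t\xi,V).$$
The last term is at most $H(Z)$ if $Z$ is discrete. It is at most $pt^2/(2t'^2)$ if $Z=\vartheta+t'\xi'$ for a fresh copy $\xi'$ of $\xi$.

(c) If $w$ is determined by $V$ and $p$ is large, then
$$\mathbb P\{S,\ \operatorname{dist}(\vartheta,\mathbb Rw)\le t/2\}\le4(\mathbb E_SJ_t(V)+1)/p.$$

(d) Each entity $i$ satisfies $\mathbb EJ_t(X_i,W_0)\le2nt^2$.

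*Proof:* For (a), condition on $V$. For any $t''$,
$$I(\xi,\xi';\vartheta+t\xi+t''\xi')\ge I(\xi;\vartheta+t\xi+t''\xi'\mid\xi')=I(\xi;\vartheta+t\xi),$$
and the left side is $J$ at scale $\sqrt{t^2+t''^2}$.

The identity in (b) is the chain rule. The Gaussian bound follows by comparing $N(\vartheta,t'^2I/p)$ with $N(\vartheta+t\xi,t'^2I/p)$.

For (c), fix $V$ and $\vartheta+t\xi$, and regard the event as a condition on $\xi$. By Anderson's inequality, its probability under $\mathcal L(\xi)$ is at most $\mathbb P\{\chi^2_{p-1}\le p/4\}\le e^{-p/4}$. Apply the variational inequality to $p/4$ times its indicator.

For (d), take $i=a$. Without $y$, the value is $(p/2)\log(1+t^2)\le nt^2$. By (b), adding $y$ costs no more than adding $\theta_b$ and $X_a\theta_a+X_b\theta_b$. Given $X_a,\theta_a,\theta_b$, this vector has law $N(X_a\theta_a,|\theta_b|^2I)$. So the cost is at most $\mathbb E[t^2|X_a\xi|^2/(2|\theta_b|^2)]\le nt^2$. ∎

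Let $\omega(t)=\log(1+e^{-t})$. This function is convex, decreasing, and 1-Lipschitz. It satisfies $\omega(t)\le e^{-t}$ and $\omega(t+x)\le e^{|x|}\omega(t)$.

*Lemma 3:* Let $t\in\mathbb R$ and $0<\rho\le1/4$, and let $Q$ have density proportional to $\phi(g)\Phi(t+\rho g)$. Then $D_2(Q\|\mathcal N_1)$ and $D_2(\mathcal N_1\|Q)$ are both at most $C\rho^2\omega(t)^2$.

*Proof:* Put $\lambda=\phi(t)/\Phi(t)$. Standard Gaussian tail bounds give $\lambda\le C\omega(t)$ and
$$0\le-(\log\Phi)''(t)=\lambda(\lambda+t)\le\min\{1,C\omega(t)^2\}.$$
For $g\sim\mathcal N_1$, Taylor's theorem gives $Y:=\Phi(t+\rho g)/\Phi(t)=e^{\lambda\rho g-\Psi}$, where
$$0\le\Psi\le\tfrac12\rho^2g^2\min\{1,C\omega(t)^2e^{2\rho|g|}\}.$$
Thus $-\mathbb E\Psi\le\log\mathbb EY\le\lambda^2\rho^2/2$ and $\log\mathbb EY^2\le2\lambda^2\rho^2$. By Cauchy–Schwarz, $\log\mathbb EY^{-1}\le\lambda^2\rho^2+\mathbb E[\Psi e^{2\Psi}]$. Each of these bounds has absolute value at most $C\rho^2\omega(t)^2$. The two divergences equal $\log\mathbb EY^2-2\log\mathbb EY$ and $\log\mathbb EY+\log\mathbb EY^{-1}$. ∎

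The next lemma says that few objects lie near any boundary close to the true one.

*Lemma 4:* Let $\mathbf X=[X_a,X_b]$ and $r\in[\delta,1]$. Let $h\in\mathbb R^{2p}$, $\tau\in[r/2,2r]$, and an event $S$ be random, with arbitrary dependence on the data. Then
$$\mathbb E_S\sum_i\omega\Big(\frac{y_i(x_i^{\mathsf T}(\theta+h)+\varepsilon_i)}{\tau}\Big)^2\le Cnr+C\,\mathbb E_S\big[\|\mathbf X\|^2(|h|/r-4)_+^2\big].$$

*Proof:* Project $h$ onto the ball of radius $4r$. Since $\omega$ is Lipschitz, the second term pays for this change. We may thus assume $|h/\tau|\le8$.

Put $g_i=x_i^{\mathsf T}\theta/|\theta|$ and $z_i=|x_i^{\mathsf T}\theta+\varepsilon_i|/(2r)-8|g_i|$. Condition on $\theta,\varepsilon$, and the $g_i$. The components of $y_ix_i$ orthogonal to $\theta$ form a standard Gaussian $n\times(2p-1)$ matrix $G$. Define the convex, 1-Lipschitz function $F(w)=|(\omega(z_i+w_i))_{i\le n}|$. By monotonicity and convexity, the sum in the lemma is at most $U^2$, where $U=\sup_{|d|=8}F(Gd)$.

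Write $F(w)=\sup_{|a|\le1}\{a^{\mathsf T}w-F^*(a)\}$, with $F^*$ the convex conjugate. For $|a|,|a'|\le1$ and $|d|=|d'|=8$,
$$\|ad^{\mathsf T}-a'd'^{\mathsf T}\|_{\mathrm F}^2=64|a-a'|^2+(a^{\mathsf T}a')|d-d'|^2\le64|a-a'|^2+|d-d'|^2.$$
Compare $a^{\mathsf T}Gd-F^*(a)$ with $8a^{\mathsf T}g'+d^{\mathsf T}g''-F^*(a)$, where $g',g''$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality gives $\mathbb EU\le\mathbb EF(8g')+8\sqrt{2p}$. The Gaussian Poincaré inequality gives $\operatorname{Var}U\le64$. Hence, conditionally,
$$\mathbb EU^2\le C\sum_ie^{-2z_i}+Cp.$$
Since $\phi(g)e^{16|g|}$ is bounded, integrating over $g_i$ gives $\mathbb Ee^{-2z_i}\le Cr\,\mathbb E|\theta|^{-1}\le Cr$. Finally, $p\le nr$. ∎

### C. Scales

We will choose a large constant $K$, then a small $c_0\le1/(16K)$, and finally $p_0$. Constants denoted by $C$ depend only on $\gamma$, and not on $K$ or $c_0$.

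First suppose $\delta^{2^{-k}}>c_0$. It then suffices to prove (2) with $c\delta$ as the threshold, which follows from Long's counting argument [6]. Say $i=a$, and fix $X_a,X_b,\theta_b,\varepsilon$. The $n$ hyperplanes that determine the labels cut the space of $\theta_a$ into at most $(e/\delta)^p$ cells. Each cell yields one estimate. The sine of the angle between $\theta_a$ and a fixed line is at most $t$ with probability at most $t^{p-1}$. Taking $t=\delta/10$ gives total probability at most $(10/\delta)(e/10)^p\to0$. Also $|\theta_a|\ge1/2$ with probability tending to one. This argument applies to pooled data as well.

From now on, suppose $\delta^{2^{-k}}\le c_0$. Then $k\le\log_2\log_2p$. Put $r_0=1$ and, for $1\le j\le k$,
$$r_j=c_0K^{j-k}\delta^{1-2^{-j}},\qquad\ell_j=c_0K^{j-k+1}p.$$
Also put $\alpha=\gamma/4$, $L=p^{2\alpha}$, and $R=p^{1-\alpha/2}$. Since $K^k$ is at most a power of $\log p$, for large $p$ we have
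$$\delta\le r_j\le r_{j-1}/16,\qquad nr_j^2/r_{j-1}\le\ell_j,\qquad R\le\ell_j.\tag{4}$$

### D. An Augmented Protocol

We build public records $W_1,\dots,W_{k-1}$ that contain the messages and some extra information. The construction may halt. Let $S_j$ be the event that it has not halted through step $j$, with $S_0$ the sure event.

On $S_{j-1}$, let $(X,\vartheta)$ be the matrix and parameter of the sender of message $M_j$. Step $j$ proceeds as follows.

1. Draw a fresh $\xi_j\sim N(0,I_p/p)$ and set $\tilde\vartheta=\vartheta+r_j\xi_j$.
2. Start from $V=(X,W_{j-1},\tilde\vartheta)$ and repeat the following $T=\lceil p^{1-\alpha}\rceil$ times. If $\|\operatorname{Cov}(\xi_j\mid V)\|>L/p$, take a top unit eigenvector $w$ and append to $V$ the integer nearest to $pw^{\mathsf T}\xi_j$. Otherwise append $0$. Let $Z$ be the list of appended integers and $V_j$ the final $V$.
3. *First test:* require $\|\operatorname{Cov}(\xi_j\mid V_j)\|\le L/p$ and $|\mathbb E[\xi_j\mid V_j]|\le1/8$. Round this mean to $\bar\xi\in p^{-1}\mathbb Z^p$. Define the *center* $m_j=\tilde\vartheta-r_j\bar\xi$ and $\Delta=\vartheta-m_j=r_j(\bar\xi-\xi_j)$. Let $\Pi$ project onto the span of the sender's centers so far, including $m_j$.
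4. *Second test:* require $|\Delta|\le2r_j$ and $|\Pi^\perp\Delta|\ge r_j/2$. Round $|\Pi^\perp\Delta|$ up to a multiple $\sigma_j$ of $r_j/p$. Then $\sigma_j\in[r_j/2,2r_j]$.

If both tests pass, set
$$W_j=(W_{j-1},M_j,\tilde\vartheta,Z,\bar\xi,Xm_j,\sigma_j).$$
Otherwise set $W_j=(W_{j-1},\text{halt})$. Items that are never produced take dummy values.

Each integer in $Z$ has mean absolute value at most $p+1$. So the joint entropy of $Z$, $\sigma_j$, and the test outcomes is at most $CT\log p\le R$. Also $H(\bar\xi)\le Cp\log p$. When the first test passes,
$$\mathbb E[\Delta\Delta^{\mathsf T}\mid V_j]\preceq(2Lr_j^2/p)I.\tag{5}$$

Write $u=X_a\theta_a$ and $v=X_b\theta_b$ for the true scores.

*Markov property.* The pairs $(X_a,\theta_a)$ and $(X_b,\theta_b)$ are independent given $(W_j,u)$, and also given $(W_j,v)$. For $j=0$, their law is a product measure conditioned on the event
$$\mathcal E=\{y_i(u_i+v_i+\varepsilon_i)>0\text{ for all }i\},$$
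so the claim holds. Step $j$ uses only the sender's pair, $W_{j-1}$, and fresh noise. Thus the sender's pair and $W_j$ are jointly independent of the receiver's pair given $(W_{j-1},u)$, and also given $(W_{j-1},v)$. This proves the claim by induction.

*Lemma 5:* Fix an entity with matrix $X$. Start from the $\sigma$-field generated by the other matrix, both parameters, $\varepsilon$, and all $\xi_j$. Add $y$, and then, in order, the items and test outcomes produced in this entity's steps. At any stage we may stop, optionally adding this entity's true score. Let $\mathcal F$ be the result, and let $\Pi$ project onto the span of the vectors $m$ whose products $Xm$ were added. Then
$$\mathbb ED\big(\mathcal L(X\Pi^\perp\mid\mathcal F)\,\|\,\Gamma_\Pi\big)\le H_0:=p^{2-\gamma}\log p,$$
where $\Gamma_\Pi$ is the law of $G\Pi^\perp$ for a standard Gaussian matrix $G$. The bound also holds after restricting to an event and replacing $\mathcal F$ by a smaller $\sigma$-field that determines the event and, on it, $\Pi$.

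*Proof:* The divergence is initially zero. Adding a discrete variable raises its expectation by at most that variable's entropy. When $Xm$ is added, $m$ is already known. The reference law is a product over the new direction and the remaining directions, so the chain rule shows that the expected divergence does not increase. The discrete variables have total entropy at most $n+k(b+1+Cp\log p)\le H_0$. The last claim follows from nonnegativity and convexity of divergence. ∎

The other entity's items are functions of the initial $\sigma$-field and the earlier records. Hence $\mathcal F$ determines the public record up to that stage.

We track two quantities. The first concerns the sender of message $j$, just before it speaks:
$$\kappa_j=\mathbb E_{S_{j-1}}J_{r_j}(X,W_{j-1}),\qquad1\le j\le k.$$
For the second, work on $S_j$. Let $m_a,m_b$ be the entities' latest centers and $\sigma,\tau$ their latest scales from step 4. An entity that has not spoken has center $0$ and scale $1$. Put $\mu=X_am_a$ and $\nu=X_bm_b$. Let $Q_j$ be the law $N(\mu,\sigma^2I)\otimes N(\nu,\tau^2I)$ conditioned on $\mathcal E$, and set
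$$d_j=\mathbb E_{S_j}D\big(\mathcal L(u,v\mid W_j)\,\|\,Q_j\big).$$
Lemma 2(d) gives $\kappa_1\le2\ell_1$. The chain rule and convexity give
$$d_0\le D\big(\mathcal L(u,v)\,\|\,\mathcal N_{2n}\big)\le n\,\mathbb E\big[|\theta_a|^2-1-\log|\theta_a|^2\big]\le Cn/p\le\ell_1.$$

### E. The Effect of One Message

Fix $1\le j\le k-1$. By symmetry, assume A sends message $j$. The chain rule gives
$$\mathbb E_{S_{j-1}}D\big(\mathcal L(\xi_j\mid V_j)\,\|\,\mathcal L(\xi_j)\big)\le\kappa_j+R.\tag{6}$$

*Lemma 6:* $\mathbb P(S_{j-1}\setminus S_j)\le C(\kappa_j+R)/p$.

*Proof:* Whenever step 2 takes an eigenvector, the new variance in that direction is at most $1/(4p^2)$. By the law of total covariance, the expected trace then drops by at least $L/(2p)$. The initial expected trace is at most one. If the covariance part of the first test fails, all $T$ repetitions took an eigenvector. This has probability at most $2p/(TL)\le2p^{-\alpha}$.

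A law with mean $z$ has divergence at least $p|z|^2/2$ from $N(0,I/p)$. By (6) and Markov's inequality, the mean part fails with probability at most $C(\kappa_j+R)/p$.

After the first test passes, the second can fail only if $\big||\xi_j|-1\big|>1/8$ or $|\Pi\Delta|>r_j/8$. The projection $\Pi$ is determined by $V_j$ and has rank at most $k$. By Chebyshev's inequality and (5), these events have total probability at most $CkL/p\le R/p$. ∎

The next lemma is the central step.

*Lemma 7:* $\mathbb E_{S_j}D\big(\mathcal L(u\mid W_j)\,\|\,N(\mu,\sigma^2I)\big)\le C(\kappa_j+R)$.

*Proof:* Write $X=X_a$. Restrict all expectations to the event that step $j$ is reached and its first test passes. On this event, let
$$\mathcal G=(W_{j-1},M_j,\tilde\vartheta,Z,\bar\xi,Xm_j).$$
Then $\mathcal G$ determines $\Pi$ and $X\Pi$, and $(X,\mathcal G)$ carries the same information as $V_j$. Put $q=\Pi^\perp\Delta/|\Pi^\perp\Delta|$ if the second test passes, and $q=0$ otherwise.

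Given $V_j$, draw $N=\lfloor p^{1-3\alpha}\rfloor$ independent copies $\Delta_1,\dots,\Delta_N$ of $\Delta$, with corresponding vectors $q_l$. Define a reference law given $\mathcal G$ as follows. The matrix $X\Pi^\perp$ has law $\Gamma_\Pi$, and independently the $\Delta_l$ are i.i.d. $N(r_j\bar\xi,r_j^2I/p)$. By Lemma 5 and (6), the expected divergence of the true law of $(X\Pi^\perp,\Delta_1,\dots,\Delta_N)$ from this reference is at most
$$H_0+N(\kappa_j+R)\le N(\kappa_j+2R).\tag{7}$$

We may assume $\kappa_j<\infty$. When the second test passes, let $F(\Delta,\cdot)$ be the log density of $\mathcal L(Xq\mid\mathcal G,\Delta)$ with respect to $\mathcal N_n$. Otherwise let $F=0$. Put $F_l=F(\Delta_l,Xq_l)$ and $f=\mathbb EF_1$. By (7) and the chain rule, the density exists and $f<\infty$.

Let $\Lambda=1+2/\alpha$ and $O=\{\|\sum_lq_lq_l^{\mathsf T}\|\le\Lambda\}$. By (5),
$$\Big\|\sum_l\mathbb E[q_lq_l^{\mathsf T}\mid V_j]\Big\|\le8NL/p\le8p^{-\alpha}.$$
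Apply the matrix Chernoff bound to $q_2,\dots,q_N$ with $t=2/\alpha$. For large $p$ it gives
$$\mathbb P(O^c\mid V_j,\Delta_1)\le1/2.\tag{8}$$

Under the reference law, fix copies for which $O$ holds. The vectors $Xq_l$ with $q_l\ne0$ are standard Gaussian, with joint covariance at most $\Lambda I$. The Gaussian Hölder inequality therefore shows that $\exp(1_O\sum_lF_l/\Lambda)$ has reference expectation at most one. The variational inequality, (7), and symmetry give
$$\mathbb E[1_OF_1]\le\Lambda(\kappa_j+2R).$$
The negative part of a log likelihood ratio has mean at most one. Also, $F_1$ is determined by $(V_j,\Delta_1)$. So (8) gives $\mathbb E[1_{O^c}F_1]\le(f+1)/2$. Adding the two bounds yields
$$f\le2\Lambda(\kappa_j+2R)+1.$$

On $S_j$ we have $u=\mu+X\Pi\Delta+\rho Xq$, where $\rho=|\Pi^\perp\Delta|$. Thus $f$ is the expected divergence of $\mathcal L(u\mid\mathcal G,\Delta)$ from $N(\mu+X\Pi\Delta,\rho^2I)$ on $S_j$. Since $0\le\sigma-\rho\le r_j/p$, the $D_2$ divergence of this Gaussian from $N(\mu,\sigma^2I)$ is
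$$-\frac n2\log\Big(1-\big(1-\rho^2/\sigma^2\big)^2\Big)+\frac{|X\Pi\Delta|^2}{2\sigma^2-\rho^2}\le\frac{Cn}{p^2}+\frac{4|X\Pi\Delta|^2}{r_j^2}.$$
By (5), its expectation is at most $C+CkLn/p\le R$. Now apply (3). Finally, $(\mathcal G,\Delta)$ determines $S_j$ and $W_j$, so convexity lets us condition on $W_j$ instead. ∎

*Lemma 8:* $d_j\le d_{j-1}+C(\kappa_j+\ell_j)$.

*Proof:* Split $d_j$ into the divergence of the law of $u$ and that of $v$ given $u$. By the Markov property, $\mathcal L(v\mid u,W_j)=\mathcal L(v\mid u,W_{j-1})$. The laws $Q_j$ and $Q_{j-1}$ also have the same conditional law of $v$ given $u$. So the conditional part is at most $d_{j-1}$.

Under $Q_j$, the $u_i$ are independent. The law of $u_i$ is $N(\mu_i,\sigma^2)$ reweighted by $\Phi(y_i(u_i+\nu_i+\varepsilon_i)/\tau)$, and $\sigma/\tau\le4r_j/r_{j-1}\le1/4$. By (3) and Lemmas 3 and 7, the marginal part is at most
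$$C(\kappa_j+R)+C\frac{r_j^2}{r_{j-1}^2}\,\mathbb E_{S_j}\sum_i\omega\Big(\frac{y_i(\mu_i+\nu_i+\varepsilon_i)}{\tau}\Big)^2.$$
Apply Lemma 4 at scale $r_{j-1}$ with $h=(m_a-\theta_a,m_b-\theta_b)$. For $j\ge2$ we have $|h|\le4r_{j-1}$. For $j=1$ we have $|h|\le1+|\theta_b|$, so the extra term in Lemma 4 is at most $Cn=Cnr_0$. In both cases, the expected sum is at most $Cnr_{j-1}$. The claim follows from (4). ∎

*Lemma 9:* With $\kappa_0=0$, we have $\kappa_{j+1}\le\kappa_{j-1}+2d_j+C\ell_{j+1}$.

*Proof:* Put $r=r_{j+1}$. For a fresh $\xi\sim N(0,I_p/p)$, let $\tilde\theta_b=\theta_b+r\xi$ and $\tilde v=X_b\tilde\theta_b$.

*Step 1: What B knew before the message.* We claim that
$$\mathbb E_{S_{j-1}}J_r(X_b,W_{j-1})\le\kappa_{j-1}+2\ell_{j+1}.\tag{9}$$
For $j=1$, this is Lemma 2(d). For $j\ge2$, B's own step $j-1$ added to its view a Gaussian observation at scale $r_{j-1}$ and discrete variables of entropy at most $R$. All other items of that step are functions of these and of B's earlier view. Lemma 2(a) and (b) bound the left side of (9) by $\kappa_{j-1}+pr^2/(2r_{j-1}^2)+R$. Since $r_{j-1}^2\ge\delta r_j$, (4) gives (9).

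*Step 2: Reduction to the score.* By Lemma 2(b), $\kappa_{j+1}$ exceeds the left side of (9) by at most
$$I_{S_{j-1}}(\theta_b;W_j\mid\tilde\theta_b,X_b,W_{j-1})\le I_{S_{j-1}}(X_b,\theta_b,\xi;W_j\mid\tilde v,W_{j-1}).$$
By the Markov property, the right side equals $I_{S_{j-1}}(v;W_j\mid\tilde v,W_{j-1})$. Define
$$\nu'=\frac{\tau^2\tilde v+r^2\nu}{\tau^2+r^2},\qquad r'^2=\frac{\tau^2r^2}{\tau^2+r^2}.$$
Both are determined by $(\tilde v,W_{j-1})$. Separating the halting indicator, we bound this information by
$$\log2+\mathbb E_{S_j}D\big(\mathcal L(v\mid\tilde v,W_j)\,\|\,N(\nu',r'^2I)\big).\tag{10}$$

*Step 3: The perturbation is nearly Gaussian.* We claim that
$$\mathbb E_{S_j}D\big(\mathcal L(X_b\xi\mid u,v,W_j)\,\|\,\mathcal N_n\big)\le R.\tag{11}$$
Take $\mathcal F$ and $\Pi$ from Lemma 5 for B, including the true score $v$. Then $\mathcal F$ determines $(u,v,W_j)$, and $\Pi$ has rank at most $k+1$. Write $X_b\xi=z+\rho Y$, where
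$$z=X_b\Pi\xi,\qquad\rho=|\Pi^\perp\xi|,\qquad q=\Pi^\perp\xi/\rho,\qquad Y=X_bq.$$
Given $(\mathcal F,\xi)$, a change of variables shows that the divergence of $z+\rho Y$ from $\mathcal N_n$ equals
$$D(\mathcal L(Y)\|\mathcal N_n)-n\log\rho+\tfrac12|z|^2+\rho z^{\mathsf T}\mathbb EY+\tfrac12(\rho^2-1)\mathbb E|Y|^2,$$
where the law and moments of $Y$ are conditional.

Given $\mathcal F$, the variables $z,\rho,q$ are independent, $z$ is centered, and $\mathbb E\rho^2\le1$. So the last two terms have nonpositive total expectation. The second and third terms contribute at most $Ckn/p$.

The vector $q$ has the law of each member of a uniformly random orthonormal basis of the range of $\Pi^\perp$. Divergence from a product measure is at least the sum of the marginal divergences. Hence Lemma 5 bounds the expectation of the first term by $H_0/(p-k-1)$. The total is at most $R$, and convexity gives (11).

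*Step 4: Comparison with the Gaussian model.* Extend $Q_j$ by setting $\tilde v=v+rg$ for an independent $g\sim\mathcal N_n$. By (11) and the chain rule,
$$\mathbb E_{S_j}D\big(\mathcal L(v\mid\tilde v,W_j)\,\|\,Q_j(v\mid\tilde v)\big)\le d_j+R.$$
Under $Q_j(v\mid\tilde v)$, the coordinates are independent. Coordinate $i$ has law $N(\nu_i',r'^2)$ reweighted by $\Phi(y_i(\mu_i+v_i+\varepsilon_i)/\sigma)$, and $r'/\sigma\le2r/r_j\le1/8$. By (3) and Lemma 3, the expectation in (10) is at most
$$2d_j+2R+C\frac{r^2}{r_j^2}\,\mathbb E_{S_j}\sum_i\omega\Big(\frac{y_i(\mu_i+\nu_i'+\varepsilon_i)}{\sigma}\Big)^2.\tag{12}$$

We have $\mu+\nu'=\mathbf X(\theta+h)$ with
$$h=\Big(m_a-\theta_a,\ \frac{\tau^2r\xi+r^2(m_b-\theta_b)}{\tau^2+r^2}\Big).$$
The quantity $(r/\tau)^2|m_b-\theta_b|$ is at most $r$ when $j\ge2$, and at most $r|\theta_b|$ when $j=1$. Therefore $|h|/r_j\le2+(1+|\xi|+|\theta_b|)/16$, and
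$$(|h|/r_j-4)_+\le(|\xi|-1)_++(|\theta_b|-1)_+.$$
The right side is independent of $\mathbf X$ and has second moment at most $C/p$. Lemma 4 at scale $r_j$ thus bounds the expected sum in (12) by $Cnr_j+Cn/p\le Cnr_j$. Combining (4), (9), (10), and (12) proves the lemma. ∎

### F. Completion of the Proof

Let $z_j=\max\{\kappa_1,\dots,\kappa_j,d_0,\dots,d_{j-1}\}$. Then $z_1\le2\ell_1$. Lemmas 8 and 9 give
$$z_{j+1}\le C_*(z_j+\ell_{j+1}),$$
where $C_*\ge1$ depends only on $\gamma$. Choose $K=2C_*$. Since $\ell_{j+1}=K\ell_j$, induction gives $z_j\le K\ell_j$ for all $j\le k$.

Summing Lemma 6 over the steps yields $\mathbb P(S_{k-1}^c)\le CK^2c_0$. On $S_{k-1}$, the sender $i$ of message $k$ computes $\hat\theta_i$ from $(X_i,W_{k-1})$, because it receives nothing afterwards. By Lemma 2(c),
$$\mathbb P\{S_{k-1},\ \operatorname{dist}(\theta_i,\mathbb R\hat\theta_i)\le r_k/2\}\le4K^2c_0+4/p.$$
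Choose $c_0$ small and then $p_0$ large, so that both probabilities are at most $1/4$. Since $r_k=c_0\delta^{1-2^{-k}}$, this proves (2). ∎

## APPENDIX C
## PROOFS OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3:* Theorems 1 and 2 give the upper bound and the first term of the lower bound. For pooled data, Lemma 1 gives the upper bound, and the counting argument in Appendix B-C gives the lower bound $c\delta$. It remains to prove the lower bound $c\sqrt{\delta s}$ for pooled data when $s\ge\delta$. Over the whole sphere this is [7, Theorem 1]. We give a short argument for $\Theta$.

Use the Gaussian prior, with $\vartheta=\theta_a$ and $V=(X_a,X_b,\theta_b,y)$. Let $s'=s\sqrt3/\pi$ be the logistic scale, and let $t\le s'$. Two Bernoulli laws with logits $z$ and $z+w$ have divergence at most $\frac12w^2e^{|w|-|z|}$. Take $z=x^{\mathsf T}\theta/s'$ and $w=tx_a^{\mathsf T}\xi/s'$. Given $x$, these are independent centered Gaussians, and
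$$\mathbb E[e^{-|z|}\mid x]\le\frac{s'\sqrt p}{|x|},\qquad\mathbb E[w^2e^{|w|}\mid x]\le C\frac{t^2|x|^2}{s'^2p}e^{|x|^2/p}.$$
So the expected divergence per object is at most $Ct^2/s$. Lemma 2(b) gives
$$\mathbb EJ_t(V)\le pt^2/2+Cnt^2/s.$$
Take $t=c\sqrt{\delta s}$ with $c$ small. Lemma 2(c) gives $\operatorname{dist}(\theta_a,\mathbb R\hat\theta_a)>t/2$ with probability at least $1/2$. Conclude as after (2). ∎

*Proof of Corollary 1:* If $2^k\ge2\log(1/\delta)/\log(2+s/\delta)$, then $\delta^{1-2^{-k}}\le\delta\sqrt{2+s/\delta}$. Theorem 1 then gives the required risk. Conversely, if the required risk is attained, Theorem 2 gives $\delta^{-2^{-k}}\le(M/c)(2+s/\delta)$. Taking logarithms yields $2^k\ge c'\log(1/\delta)/\log(2+s/\delta)$, where $c'$ depends only on $M$ and $\gamma$. ∎

## APPENDIX D
## PROOF OF PROPOSITION 1

Here $y\in\{0,1\}^n$. If $y=0$, the fit is zero and its error is $1/2$, so assume $y\ne0$. Rotate the coordinates so that $\theta$ lies on the first axis. Write $\mathbf X=[g,G]$, where $G$ is a standard Gaussian matrix independent of $(g,y)$. Let $\beta=(\beta_0,\beta')$ be the least squares fit, and let $g_+,g_-$ be the positive and negative parts of $g$.

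By the law of large numbers and standard bounds on Gaussian singular values, the following hold with probability tending to one:

- all singular values of $\mathbf X$ lie in $[\sqrt n/4,2\sqrt n]$;
- $|G^{\mathsf T}w|\ge\sqrt p\,|w|$ for every $w\in\operatorname{span}(g,y)$;
- $\max\{|g_+|^2,|g_-|^2\}\le2|g|^2/3$.

Since $y\ge0$, the last property gives $|y-\beta_0g|\ge|y|/\sqrt3$. The normal equations give $G^{\mathsf T}G\beta'=G^{\mathsf T}(y-\beta_0g)$, so
$$|\beta'|\ge\frac{\sqrt p\,|y|}{4\sqrt3\,n}.$$
Also $|\beta|\le4|y|/\sqrt n$. Hence the sine of the angle between $\theta$ and any nonzero multiple of $\beta$ is $|\beta'|/|\beta|\ge c\sqrt\delta$. ∎
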